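# Subspace-Aware Orthogonalization Breaks the Sample Barrier of All Neuron-Wise Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers such as GaLore and SUMO are usually justified as cheap approximations of optimizers with full state. We prove that their singular value decomposition (SVD) extracts information that Adam cannot. The setting is noisy classification in a Gaussian multi-index model of dimension $d$ and leap $k$.

Our first result is an unconditional lower bound. With a linear loss and fresh batches of size at least $d$, every optimizer that updates each neuron from its own gradient history needs $d^{k-1-o(1)}$ samples, even with unlimited memory, computation and precision. The bound extends to arbitrary optimizers on narrow networks, provided that no sample dominates a gradient.

We then show that one step of unmodified SUMO beats this bound on a tanh network. For $k=3$ it uses $d^{5/3+\delta}$ samples in place of $d^2$. Finally, if each pass of its randomized SVD uses a separate batch, a SUMO-type method with Hermite neurons learns every such model in boundedly many steps from $d^{k/2+\delta}$ samples. This matches the low-degree lower bound.

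## 1 Introduction

Low-rank gradient methods reduce the memory needed to train large networks by keeping optimizer states in a few leading singular directions of the gradient [2]. SUMO, due to Refael, Smorodinsky, Tirer and Lindenbaum [1], also orthogonalizes the moment exactly in that subspace. Its authors report that it often outperforms full-state training, even at rank four.

An analysis that treats projection as an approximation error cannot explain such a gain. We ask whether the SVD gives a statistical advantage. Adam updates a neuron using only that neuron's column of the gradient matrix. The SVD combines all columns, so it may detect a direction that is invisible in each of them.

To make this precise, let $x\sim N(0,I_d)$, let $y$ lie in a finite set $\mathcal Y$, and suppose that
$$\Pr(y=a\mid x)=g_a(U^\top x),\qquad g_a\ge c_0>0 .$$
Here $U\in\mathbb R^{d\times s}$ is uniformly random with orthonormal columns. The link $g$ is fixed as $d\to\infty$, and it is not a function of fewer than $s$ linear coordinates.

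For a proper subspace $S\subset\mathbb R^s$, expand $g$ in Hermite polynomials adapted to $S\oplus S^\perp$. Let $k(S)$ be the least positive degree in the $S^\perp$ coordinates among the nonzero terms. The **leap** is $k=\max_S k(S)$, and we assume $k\ge2$. For $s=1$ it is the information exponent. A noisy parity of $k$ signs has leap $k$.

We prove a barrier of $d^{k-1}$ samples that is caused by the information contained in gradients, whatever the update rule. We then show that a constant-rank SVD across a wide layer breaks it. Table 1 summarizes the results.

**Table 1.** Samples for feature learning, up to arbitrarily small powers of $d$.

| Optimizer | Targets | Samples | Result |
|---|---|---|---|
| Any, at width $d^{o(1)}$ | every link | $\ge d^{k-1}$ | Theorem 3.1 |
| Any neuron-wise rule, at polynomial width | every link | $\ge d^{k-1}$ | Corollary 3.2 |
| SUMO, tanh neurons | binary, $s=1$, odd $k$ | $d^{\max\{k-3/2,\,(2k-1)/3\}}$ | Theorem 3.3 |
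| Split-batch SUMO, Hermite neurons | every link | $d^{k/2}$ | Theorem 3.6 |

## 2 Related Work

**Low-rank and orthogonalized optimizers.** Analyses of subspace methods [1, 3, 4] bound the time to reach a stationary point. The separation of Muon [5] from SGD in [6] also concerns stationarity. We instead count the samples needed to find hidden features.

**Lower bounds.** Online SGD has sample exponent $k-1$ on single-index models [7, 8]. Barzilai and Shamir [9] prove lower bounds for vanilla SGD on general predictors. Bounds for noisy gradient descent [10] rely on added noise, and precise mini-batch gradients of specially designed networks can reveal the samples themselves [11]. Our bound permits arbitrary update rules and works with the true sampling noise. Its stopped likelihood ratio follows an idea from eigenvector query bounds [12].

**Upper bounds.** Smoothing [13] and weight perturbation [14] reach exponent $k/2$ for single-index models. The scale $d^{-1/4}$ used below appears in [13]. For multi-index models, the network guarantees in [15, 16] cover special staircases, or generative exponent two without staircases. Large gradient steps were analyzed in [17, 18].

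**Tensor unfolding.** The closest work to our upper bounds is by Damian, Lee and Bruna [19], building on [20]. They attain $d^{k/2}$ with a purpose-built spectral estimator and prove the matching low-degree bound. They observe that naive unfolding gives exponent $(2k-1)/3$, and that removing same-sample products repairs this. We show that the SVD of a network gradient performs such an unfolding. The optimizer's weight updates replace their explicit conditioning on directions already found.

## 3 Method and Main Results

### 3.1 Theoretical Motivation: Combining neurons is necessary, and the SVD does it

All proofs are in Appendix A. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

Consider any network whose loss depends on $x$ only through $W^\top x$, where $W\in\mathbb R^{d\times b}$. The later layers and the loss are arbitrary. At each step, the optimizer chooses all parameters and a batch size as an arbitrary randomized function of its history. It then sees the gradient of the summed loss on a fresh batch. We allow independent $N(0,\nu^2)$ noise on the entries of the gradient in $W$, including the case $\nu=0$.

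Let $c_i\in\mathbb R^b$ be the derivative of the $i$-th loss with respect to $W^\top x_i$. Call the batch **$K$-spread** if
$$\max_i\ c_i^\top\Big(\sum_j c_jc_j^\top+\nu^2I\Big)^{\dagger}c_i\le K/d .$$
Some such condition is needed, since a noiseless batch of size one exposes its sample.

**Theorem 3.1 (Barrier for every optimizer).** *Let $b,K=d^{o(1)}$, fix $\delta>0$, and choose $S$ with $k(S)=k$. Suppose the optimizer uses at most $d^{k-1-\delta}$ samples. With probability $1-d^{-\omega(1)}$, every $W$ chosen after only $K$-spread batches satisfies*
$$|\theta\cdot w|\le d^{-1/2+o(1)}|w|$$
*for all its columns $w$ and all unit vectors $\theta\in US^\perp$.*

The weights therefore do essentially no better than random directions. Every batch is spread if $|c_i|\le d^{o(1)}$ and $\nu\ge\sqrt d$. For batches of size $n\gg d$, that noise level is far below the usual sampling scale $\sqrt n$. For a single neuron, no added noise is needed.

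Now consider the wide network and correlation loss
$$F(x)=\frac1m\sum_{j=1}^m a_j\psi_{w_j}(x),\qquad \text{loss}=-F_y(x),\tag{1}$$
with fixed output weights $a_j\in\mathbb R^{\mathcal Y}$. We use ordinary neurons $\psi_w(x)=\sigma(w\cdot x)$, or **Hermite neurons**
$$\psi_w(x)=|w|^p\,\mathrm{He}_p\!\Big(\frac{w\cdot x+\beta}{|w|}\Big),\qquad \beta=d^{-1/4}.\tag{2}$$
For two classes, $a_j=(1,-1)$ and $\sigma=\tanh$, the loss in (1) equals the hinge loss up to a constant. We measure alignment by $\mathcal A(W,\theta)=|W^\top\theta|^2/|W|^2$.

An optimizer is **neuron-wise** if each new $w_j$ depends only on its own past values, its own past gradient columns, and data-independent randomness. Examples are SGD, momentum, signSGD, Lion, Adam and AdamW, with any schedules.

**Corollary 3.2 (Barrier for neuron-wise optimizers).** *Let $m\le\mathrm{poly}(d)$. Use tanh neurons with bounded $|w_j|$, nonconstant Lipschitz neurons with $|w_j|=1$, or Hermite neurons with arbitrary $w_j$. Give a neuron-wise optimizer exact gradients of (1) on fresh batches of prescribed sizes at least $d$. If it uses at most $d^{k-1-\delta}$ samples, then with probability $1-d^{-\omega(1)}$,*
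$$\mathcal A(W_t,\theta)\le d^{-1+o(1)}\quad\text{for all }t\text{ and all unit }\theta\in US^\perp .$$

SUMO escapes this bound in one step. Below, $\mathrm{polar}(M)$ is a nearest matrix to $M$ with orthonormal rows. Initial neurons are always independent and uniform on the unit sphere.

**Theorem 3.3 (One step of SUMO).** *Let $s=1$, $U=\theta$ and $k\ge3$, with two balanced classes and $a_j=(1,-1)$. Let $\sigma$ be Lipschitz with nonzero $k$-th Hermite coefficient. Let $\ell$ be the least degree $\ge2$ at which its coefficient is nonzero. Fix $\delta>0$ and $r\ge2$, and take*
$$d^\ell\le m\le\mathrm{poly}(d),\qquad n=\lceil d^{\gamma+\delta}\rceil,\qquad \gamma=\max\Big\{k-\frac\ell2,\ \frac{2k-1}3\Big\}.$$
*Let $G$ be the average gradient on $n$ samples, and let $Q$ hold its top $r$ left singular vectors. The SUMO step*
$$W_1=W_0-\sqrt m\,\big(Q\,\mathrm{polar}(Q^\top G)+(I-QQ^\top)G\big)$$
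*satisfies $|Q^\top\theta|\to1$ and $\mathcal A(W_1,\theta)\to1/(r+1)$ in probability.*

Whenever $\ell\ge3$, we have $\gamma<k-1$. For tanh, $\ell=3$, and all odd coefficients are nonzero because $\mathrm{sech}^2$ has a positive Fourier transform.

**Remark 3.4 (The gradient need not be low-rank).** If $\gamma+\delta<k-1$, the proof shows that the second through $d$-th singular values of $G$ agree up to a factor $1+o(1)$. The truncated SVD still finds $\theta$. A spike followed by a flat tail, as measured in [21], can thus hide an informative direction.

**Remark 3.5 (Truncation matters).** Full Muon uses $W_t=(1-\lambda_t)W_{t-1}-\eta_tO_t$, with $\lambda_t\in[0,1]$ and $O_tO_t^\top=I_d$. If $|W_t|\asymp\sqrt m$ throughout, then $|\eta_t|=O(\sqrt{m/d})$. Hence $\mathcal A(W_T,\theta)=O_P(T^2/d)$, and constant alignment takes $\Omega(\sqrt d)$ steps at any batch size.

### 3.2 Method

To reach exponent $k/2$ for every link, we use Hermite neurons. They are divided equally among the classes, and $a_j$ is the coordinate vector of the class $a(j)$. The method has three blocks.

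- **Block 1 (Subspace selection).** Run randomized subspace iteration [22], using a fresh batch for each multiplication. Here $\mathrm{orth}(Y)$ is an orthonormal $r$-frame whose span contains the range of $Y$.
- **Block 2 (Moment orthogonalization).** Transport, update and orthogonalize the moment as in [1].
- **Block 3 (Weight update).** Move within the subspace. We omit SUMO's raw residual, which vanishes with the output scale. The last step uses full weight decay, as in [18].

The optimizer stores $O(r(d+m))$ numbers.

> **Algorithm 1: Split-batch SUMO**
>
> **Input:** rank $r$, batch size $n$, momentum $\mu\in[0,1)$, integers $J,T$. Set $M_0=0$.
>
> For $t=1,\dots,T$, with every gradient evaluated at $W_{t-1}$ on a fresh batch:
> 1. Draw a uniformly random $r$-frame $Q$. Repeat $J$ times: $Q\leftarrow\mathrm{orth}(G''G'^\top Q)$. Set $Q_t=Q$.
> 2. Set $M_t=\mu Q_t^\top Q_{t-1}M_{t-1}+Q_t^\top G$ and $O_t=\mathrm{polar}(M_t)$.
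> 3. Set $W_t=\mathbf 1_{\{t<T\}}W_{t-1}-\beta\sqrt m\,Q_tO_t$.

**Theorem 3.6 (Exponent $k/2$ for every link).** *For every $g$ there is $p_0$ such that the following holds. Fix $p\ge p_0$, $r\ge s$, $\mu$, and $\delta\in(0,\frac12)$. Take*
$$m\ge d^{p-1},\qquad n=\lceil d^{k/2+\delta}\rceil,\qquad J=\lceil1/\delta\rceil,\qquad T=sJ+1 .$$
*Then Algorithm 1 uses $O(d^{k/2+\delta})$ samples, and*
$$\|(I-Q_TQ_T^\top)U\|^2=O_P(d/n).$$
*In particular, $\mathcal A(W_T,\theta)\to1/r$ for every hidden unit direction $\theta$. Refitting the output weights to one-hot labels by least squares on one more batch gives*
$$\mathbb E_x|F(x)-g(U^\top x)|^2\le\|g-g_{\le p}\|_{L^2}^2+o_P(1),$$
*where $g_{\le p}$ is the Hermite truncation of $g$.*

The approximation error can be made arbitrarily small by increasing $p$, without changing the sample exponent.

**Remark 3.7 (Optimality).** For finite label sets, $k(S)$ is the relative generative leap of [19]. Its maximum is attained on their canonical flag: given $S$, use the first member of the flag not contained in $S$. Their Theorem 1 shows that polynomials of degree $O(\log^2d)$ cannot weakly detect the remaining directions from $d^{k/2-\epsilon}$ samples. The exponent is optimal in this sense.

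## 4 Discussion

On the same network and data, a constant-rank matrix optimizer can need roughly the square root of the samples required by every neuron-wise optimizer. The gain comes from subspace selection. In Theorem 3.6, the orthogonalized moment behaves like noise, but noise within the selected subspace exposes further hidden directions.

The results have several limits.

- Corollary 3.2 does not cover data reuse, or wide networks whose neurons interact through a nonlinear loss.
- Theorem 3.3 gives no gain when $\ell=2$, as for ReLU.
- Theorem 3.6 needs a designed activation and polynomial width.
- For full Muon on wide networks, we bound only the number of steps.

We report no experiments, and we do not establish that this mechanism explains the gains observed in language models.

## A Proofs of Section 3

Auxiliary notation is local to each subsection. "Negligible" means $d^{-\omega(1)}$.

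### A.1 Proof of Theorem 3.1 and Corollary 3.2

Enlarge $K$ so that $K\ge b\log^2d$.

**Step 1: A more informative observation.** Reveal the restriction of $U$ to $S$, and absorb the corresponding input coordinates into the label $Y=(y,z_S)$. From now on, $x$ denotes the remaining input. The unknown frame $\Theta$ of $US^\perp$ is uniform in that space.

Under the null law $P_0$, let $x$ and $Y$ be independent with their true marginals. The true law $P_\Theta$ has relative density $L(\Theta^\top x,Y)$, where
$$L(z,Y)=\frac{g_y(z_S,z)}{\mathbb E_{z'}g_y(z_S,z')}\le\frac1{c_0}.$$
For almost every $Y$, its Hermite coefficients in $z$ of degrees $1,\dots,k-1$ vanish.

Consider one step with batch size $n$. Let $V$ be an orthonormal $b$-frame whose span contains the projected columns of $W$. Put $u_i=V^\top x_i$ and $x_i^\perp=(I-VV^\top)x_i$. Reveal all $(Y_i,u_i)$, which determine the $c_i$, together with
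$$\Xi=\sum_i x_i^\perp h_i^\top,\qquad h_i=\Big(\sum_jc_jc_j^\top+\nu^2I\Big)^{-1/2}c_i .$$
If the matrix is singular, work on its range and decrease the dimension of $h_i$ accordingly. If $\nu>0$, include in $\Xi$ a further $d$ independent null samples for each $l\le b$, with coefficient $c=\nu e_l/\sqrt d$. These represent the added noise.

The optimizer can simulate its gradient from this observation. Moreover,
$$\sum_ih_ih_i^\top=I,\qquad |h_i|^2\le K/d .$$

Put $\alpha=\Theta^\top V$ and $\Delta=(I-\alpha\alpha^\top)^{1/2}$. For now, assume that $|\alpha|^2\le K/d$ and $|u_i|^2\le K$. Write $\Theta^\top x_i=\alpha u_i+\Delta z_i$, where $z_i$ consists of orthonormal coordinates of $x_i^\perp$.

Given $(Y_i,u_i)_i$, the two laws of $\Xi$ differ only in the component $\zeta=\sum_iz_ih_i^\top$. Under $P_0$, this component is standard Gaussian.

**Step 2: The generating function.** For complex arguments and standard Gaussian $z$, define
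$$\hat L_i(t)=\mathbb E\big[L(z,Y_i)e^{t\cdot z-t\cdot t/2}\big],\qquad \Phi_i(\tau)=\mathbb E\big[L(\alpha u_i+\Delta z,Y_i)e^{\tau\cdot z-\tau\cdot\tau/2}\big].$$
Set $\Phi_i=1$ for the added null samples. For the real samples,
$$\Phi_i(\tau)=\mathbb E_{Z\sim N(0,I_b)}\hat L_i(\alpha u_i+\Delta\tau+\mathrm i\alpha Z).$$
This is immediate when $L$ is an exponential function of $z$. It extends to all $L$ by linearity and $L^2$ continuity.

The function $\hat L_i$ is entire and bounded by $Ce^{|t|^2/2}$, and $\hat L_i-1$ vanishes to order $k$ at zero. Hence $|\nabla\hat L_i(t)|\le C|t|^{k-1}e^{|t|^2}$. It follows that $\Phi_i(0)=1+o(1)$ and, for $|\tau|\le2K^{3/2}/\sqrt d$,
$$|\Phi_i(\tau)/\Phi_i(0)-1|\le|\tau|\,d^{-(k-1)/2+o(1)} .$$
By conditional independence,
$$\Psi(t):=\mathbb E_\Theta\big[e^{t\cdot\zeta-t\cdot t/2}\mid Y,u\big]=\prod_i\frac{\Phi_i(th_i)}{\Phi_i(0)} .$$
Over the real samples, $\sum|h_i|\le\sqrt{nb}$. Therefore, for complex $|t|\le2K$,
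$$|\Psi(t)-1|\le\epsilon_n:=\sqrt n\,d^{-(k-1)/2+o(1)}=o(1).\tag{3}$$
Applying Chernoff's bound to each entry shows that $|\zeta|^2>K$ has negligible probability under both laws.

**Step 3: The density.** Fix $|\zeta_0|^2\le K$. Exponential tilting by $\zeta_0$, followed by Fourier inversion, gives the density ratio of $\zeta$:
$$\rho(\zeta_0)=\mathbb E_{t\sim N(0,I)}\Psi(\zeta_0+\mathrm it).\tag{4}$$
We check absolute convergence and show that the region $|t|>K$ is negligible. Let $\chi_i$ be the characteristic function of the tilted law of $z_i$. Then
$$|\Psi(\zeta_0+\mathrm it)|e^{-|t|^2/2}=\Psi(\zeta_0)\prod_i|\chi_i(th_i)| .$$
Each tilted density is at most a constant times a shifted standard Gaussian density. Thus $\|\chi_i\|_{L^2}\le C$ by Plancherel's theorem. Also,
$$|\chi_i(\omega)|\le e^{-c\min(|\omega|^2,1)} .$$
Indeed, for every phase $\phi$, the set where $1-\cos(\omega\cdot z-\phi)\le\epsilon\min(|\omega|^2,1)$ has Gaussian measure $O(\sqrt\epsilon)$.

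Let $n'\le n+db$ be the number of vectors $h_i$. By Cauchy–Binet, some basis among them has squared determinant at least $n'^{-b}$. After removing it, the remaining sum of $h_ih_i^\top$ is at least $I/2$. So a second, disjoint basis has squared determinant at least $(2n')^{-b}$.

By Cauchy–Schwarz and a change of variables, the product of the factors from these two bases has integral at most $(Cn')^{bs}$. The remaining indices satisfy $\sum\min(|th_i|^2,1)\ge K^2/2$ when $|t|=K$, and hence also when $|t|>K$. The tail of (4) is therefore at most $(Cn')^{bs}e^{-cK^2}$, which is negligible. With (3), we obtain
$$|\rho(\zeta_0)-1|\le2\epsilon_n\qquad(|\zeta_0|^2\le K).$$

**Step 4: Adaptivity.** Call a step *good* if it is spread, all $|u_i|^2\le K$, and $|\zeta|^2\le K$. Its likelihood ratio is $\rho(\zeta)\prod_i\Phi_i(0)$.

Conditioning on $u_i$ contracts Hermite degree $j$ by $\|\alpha\|^j$, so $\mathbb E_0\Phi_i(0)^2\le1+C\|\alpha\|^{2k}$. Using $\rho^2=(\rho-1)^2+2\rho-1$ and $\mathbb E_0\rho=1$, we get
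$$\mathbb E_0\Big[\rho^2\prod_i\Phi_i(0)^2\,\mathbf 1_{\rm good}\ \Big|\ \text{past}\Big]\le\exp\big(nd^{-(k-1)+o(1)}\big).$$

Stop at the first frame with $|\Theta^\top V|^2>K/d$. Let $E$ be the event that this happens after only good steps. Since the batch sizes sum to at most $d^{k-1-\delta}$, the stopped likelihood ratio, restricted to good steps, has second moment at most $2$. Hence
$$P_\Theta(E)\le\sqrt{2P_0(E)} .$$
Under $P_0$, the frames are independent of $\Theta$. Average over $\Theta$ and apply spherical concentration to the entries of $\Theta^\top V$. This makes the right side negligible. Failures of the bounds on $u_i$ and $\zeta$ before stopping are also negligible under $P_\Theta$. This proves the theorem. ∎

**Proof of the corollary.** Each neuron, together with its update rule, is an instance of the theorem with $b=1$ and $\nu=0$. Up to scaling, $c_i=(a_j)_{y_i}P(u_i)$ with $u_i$ standard Gaussian. In all three cases,
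$$|P(u)|\le C(1+|u|)^C,\qquad \Pr(|P(u)|\ge c)\ge c,$$
uniformly over the permitted weights. For Hermite neurons, normalize the polynomial $P$ in $L^2$ and apply Paley–Zygmund.

Normalize $a_j$, which we may assume is nonzero. Since $g_a\ge c_0$, we have $\max c_i^2\le\log^Cd$ and $\sum c_i^2\ge cn\ge cd$, except with negligible probability. Thus all batches are spread. A union bound over the neurons completes the proof. ∎

### A.2 Proof of Theorem 3.3

Code the labels as $y=\pm1$. Let $f(x)$ be the projection of $m^{-1/2}(\sigma'(w_j\cdot x))_j$ orthogonally to the all-ones vector. It is uniformly bounded. Put
$$A=\frac1n\sum_iy_ix_if(x_i)^\top=\bar A+\tilde A,\qquad \bar A=\mathbb E[A\mid W_0],\qquad C=\mathbb E_x ff^\top .$$
Then $mGG^\top=AA^\top+vv^\top$ for a vector $v$.

**Feature covariance.** Let $\sigma_j$ be the normalized Hermite coefficients of $\sigma$. Consider the kernel $\sum_jj\sigma_j^2(w\cdot w')^{j-1}$ acting on mean-zero functions on the sphere. Its Hilbert–Schmidt norm is $O(d^{-(\ell-1)/2})$. Each nonconstant space of spherical harmonics has dimension at least $d$, so its operator norm is $O(d^{-\ell/2})$.

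This operator has the same nonzero spectrum as the covariance of the random function $\sigma'(w\cdot{})$ in Gaussian $L^2$. The matrix $C$ has the nonzero spectrum of the corresponding empirical covariance. The two covariances differ by $O_P(m^{-1/2})$ in Hilbert–Schmidt norm. Thus
$$|C|^2=O_P(d^{1-\ell}),\qquad\|C\|=O_P(d^{-\ell/2}).$$

**Signal.** Let $g_j$ be the normalized Hermite coefficients of $\mathbb E[y\mid\theta\cdot x]$, and put $\alpha=\theta\cdot w$. The component of $\mathbb E[yx\sigma'(w\cdot x)]$ along $w$ is $O(|\alpha|^k)$. Its orthogonal component is $(\theta-\alpha w)\sum_{j\ge k}jg_j\sigma_j\alpha^{j-1}$. The whole vector is bounded, so uniformly in $w$ it equals
$$kg_k\sigma_k\alpha^{k-1}\theta+O(|\alpha|^k).$$
The matrix $\bar A\bar A^\top$ is its empirical covariance over the neurons. Hence, in nuclear norm,
$$\bar A\bar A^\top=\lambda\theta\theta^\top+o_P(\lambda),\qquad\lambda\asymp d^{-(k-1)} .$$

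**Cross terms.** Condition on $W_0$. The event $|x|^2>2d$ contributes negligibly, so
$$\mathbb E|\tilde A\bar A^\top|^2\le\frac{2d}n\|C\|\,|\bar A|^2+d^{-\omega(1)}=o_P(\lambda^2).$$

**Noise.** We use the following inequality from [23]. If $Z$ is a sum of independent centered $d_1\times d_2$ matrices $Z_i$, then
$$\mathbb E\|Z\|^2\le O\big(\log^2(d_1+d_2)\big)\Big(\|\mathbb EZZ^\top\|+\|\mathbb EZ^\top Z\|+\mathbb E\max_i\|Z_i\|^2\Big).$$
In the rest of this proof, $\lesssim$ hides powers of $\log d$ and $O_P(1)$ factors depending on $W_0$. For each unit $q$, the event $|q\cdot x|>\log d$ is negligible. Thus, for a fixed matrix $L$ with at most $m$ rows,
$$\mathbb E\|\tilde AL^\top\|^2\lesssim\frac{\operatorname{tr}(LCL^\top)+d\|LCL^\top\|}n+\frac{d\|L\|^2}{n^2}.$$
Taking $L=I$ and $L=C^{1/2}$, and using $n\ge d^{\ell/2}$, gives
$$\mathbb E\|\tilde A\|^2\lesssim1/n,\qquad \mathbb E\|\tilde AC^{1/2}\|^2\lesssim d^{1-\ell}/n .$$
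Taking $L$ to be an independent copy $\tilde A'$ then gives
$$\mathbb E\|\tilde A\tilde A'^\top\|^2\lesssim d^{2-\ell}/n^2+d/n^3 .$$
By the choice of $n$, this is smaller than $\lambda^2$ by a power of $d$.

Expand $\tilde A\tilde A^\top$ over pairs of samples. The sum over distinct pairs has expected norm at most $4\mathbb E\|\tilde A\tilde A'^\top\|$. This is the usual decoupling bound, obtained by averaging over random bipartitions and applying Jensen's inequality. The same-sample terms equal
$$\frac1{n^2}\sum_i|f(x_i)|^2x_ix_i^\top+O_P(\lambda/n),$$
where we used $y_i^2=1$.

The function $|f(x)|^2$ is an empirical variance over the neurons. It is within $O_P(m^{-1/2})$ in $L^2$ of a radial function. Hence $\mathbb E|f|^2xx^\top=c_dI+O_P(m^{-1/2})$, with $c_d\to\operatorname{Var}\sigma'(z)>0$. By the matrix inequality, the sample average of $|f|^2xx^\top$ deviates from its mean by $\lesssim\sqrt{d/n}$. Both errors are $o_P(\lambda)$ after division by $n$.

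**Conclusion.** We have shown that
$$mGG^\top=(c_d/n)I+\lambda\theta\theta^\top+vv^\top+E,\qquad\|E\|=o_P(\lambda).$$
This also proves Remark 3.4. All eigenvalues after the second are at most $c_d/n+\|E\|$. Compressing to the complement of $Q$ gives $\lambda|(I-QQ^\top)\theta|^2\le2\|E\|$, so $|Q^\top\theta|\to1$.

Finally, $\|W_0\|^2=O_P(m/d)$ and $|G|=O_P(\sqrt{d/m})$. Therefore $|W_1^\top\theta|^2/m\to1$ and $|W_1|^2/m\to1+r$. ∎

### A.3 Proof of Theorem 3.6

For positive semidefinite random matrices, $A\lesssim B$ now means $A\preceq O_P(1)B$ with probability tending to one. We combine only boundedly many such statements. The function $\varphi(t)=t/(1+t)$ is operator monotone, and it preserves this relation.

**Notation.** Using Hermite tensors, define
$$H_a(v)=\sum_{K=0}^p\binom pK\big\langle\mathbb E[g_a(z)\mathrm{He}_K(z)],v^{\otimes K}\big\rangle,\qquad \mathbf B(\Gamma)=\sum_a\mathbb E_{v\sim N(0,\Gamma)}\nabla H_a\nabla H_a^\top .$$
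For a given proper $S$ and large $p$, the polynomial $H=(H_a)_a$ has a nonzero part of $S^\perp$-degree in $[1,k]$. This property is open in $S$ and persists as $p$ increases. By compactness of the Grassmannians, some $p_0\ge k+2$ works for all $S$.

Taking $S=e^\perp$ shows that $\mathbf B(\Gamma)\succ0$ whenever $\Gamma\succ0$. Also,
$$\Gamma'\lesssim\Gamma\ \Longrightarrow\ \mathbf B(\Gamma')\lesssim\mathbf B(\Gamma).\tag{5}$$
To see this, whiten $\Gamma$ and use equivalence of norms on polynomials of bounded degree. The same holds for each class separately.

Let $\mathcal T$ be the direct sum, over classes $a$ and orders $K=0,\dots,p-1$, of symmetric $K$-tensors on $\mathbb R^d$. A batch defines a map $A:\mathcal T\to\mathbb R^d$ by
$$q^\top Af=\frac1n\sum_i\sum_K\langle\mathrm{He}_{K+1}(x_i),q\otimes f_{y_i,K}\rangle .$$
Its mean has the form $U\Lambda$.

For each class $a$, the inner polynomial has mean zero and second moment
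$$\sum_KK!\big(|q|^2|f_{a,K}|^2+K|f_{a,K}(q,\cdot)|^2\big).$$
Use $c_0\le g_a\le1$ and Gaussian hypercontractivity. The centered summand $\xi$ of $q^\top Af$ then satisfies
$$\mathbb E\xi^2\asymp(\mathbb E\xi^4)^{1/2}\asymp|q|^2|f|^2.\tag{6}$$

Expanding (2) gives $\psi_w=\beta^p\sum_K\binom pK\langle\mathrm{He}_K(x),(w/\beta)^{\otimes K}\rangle$. Let $\tau_j\in\mathcal T$ be supported on class $a(j)$, with components $(K+1)\binom p{K+1}(w_j/\beta)^{\otimes K}$. Column $j$ of the gradient is then $-\beta^{p-1}A\tau_j/m$.

Write $\operatorname{avg}$ for an average over neurons, and put
$$v_j=U^\top w_j/\beta,\qquad C=\operatorname{avg}_j\tau_j\tau_j^\top,\qquad B=\Lambda C\Lambda^\top .$$
Then
$$G''G'^\top\propto A''CA'^\top,\qquad B=\operatorname{avg}_j\nabla H_{a(j)}(v_j)\nabla H_{a(j)}(v_j)^\top .$$
Let $C_t,B_t$ be the values at $W_t$, and set $\Gamma_t=\beta^2I+\sum_{u\le t}U^\top Q_uQ_u^\top U$.

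We need three auxiliary lemmas.

**Lemma A.1 (Noise does not cancel signal).** *Fix $s\le r$. Let $Z$ be an average of $n\to\infty$ independent, identically distributed $s\times r$ matrices with mean $\bar Z$. Suppose that, for some $\Sigma\succeq0$ and all $e,c$, the centered summand $\xi$ satisfies*
$$\mathbb E(e^\top\xi c)^2\asymp\big(\mathbb E(e^\top\xi c)^4\big)^{1/2}\asymp n\,(e^\top\Sigma e)|c|^2 .$$
*Then $ZZ^\top\gtrsim\bar Z\bar Z^\top$, uniformly over such laws.*

*Proof.* Restrict to the range of $\bar Z\bar Z^\top+\Sigma$ and normalize that matrix to $I$. It suffices to show that $ZZ^\top\gtrsim I$.

By Lyapunov's central limit theorem, every sequence of such laws has a subsequence along which $\bar Z$ and $\Sigma$ converge and $Z\Rightarrow\bar Z+E$. Here $E$ is centered Gaussian, with support a linear space $\mathcal L$, and $\operatorname{Var}(e^\top Ec)\asymp(e^\top\Sigma e)|c|^2$. It suffices to find one matrix of full row rank in $\bar Z+\mathcal L$, since almost every matrix in that space then has full row rank.

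Take $Z_0$ of maximal rank, and suppose that $e^\top Z_0=0$ with $e\ne0$. There is also $c\ne0$ with $Z_0c=0$. If $e^\top Ec\ne0$ for some $E\in\mathcal L$, then $Z_0+\epsilon E$ has larger rank for small $\epsilon\neq0$. Hence $e^\top Ec=0$ on $\mathcal L$. This forces $\Sigma e=0$, and so $e^\top E=0$ on $\mathcal L$. Thus $e^\top\bar Z=0$, contradicting the normalization. ∎

**Lemma A.2 (Effect of the weight updates).** *For $t<T$, we have $|C_t|\lesssim1$ and $B_t\gtrsim\mathbf B(\Gamma_t)$. With probability tending to one, no nonzero polynomial of degree at most $p$ vanishes on all columns of $O_T$.*

*Proof.* Put $\zeta_j^0=\sqrt d\,U^\top w_j^0$, and let $o_j^t$ be column $j$ of $\sqrt m\,O_t$. We prove the following statement by induction.

$(*)$ *Within each class, $(\zeta_j^0,o_j^1,\dots,o_j^t)$ is a common linear image of a vector $(\zeta_j^0,\dots,\zeta_j^t)$ whose empirical moments converge in probability to standard Gaussian moments. The linear map and its inverse have norm $O_P(1)$.*

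The case $t=0$ is the law of large numbers. Assume $(*)$ at some $t<T$.

*Bound on $C_t$.* Write $w_j=w_j^0+\beta h_j$, where $h_j=-\sum_{u\le t}Q_uo_j^u$. All empirical moments of $|h_j|$ are $O_P(1)$. For $P=2(p-1)$,
$$\operatorname{avg}_{j,l}(w_j^0\cdot w_l^0)^P\lesssim m^{-1}+d^{-P/2}\lesssim\beta^{2P}.$$
Cauchy–Schwarz for tensors then gives $\operatorname{avg}_j(w_j^0\cdot h)^P\lesssim\beta^P|h|^P$, simultaneously for all $h$. Expanding $w_j\cdot w_l$ yields
$$\operatorname{avg}_{j,l}(w_j\cdot w_l)^P\lesssim\beta^{2P}.\tag{7}$$
Hence $|C_t|^2=\operatorname{avg}_{j,l}\langle\tau_j,\tau_l\rangle^2\lesssim1$.

*Bound on $B_t$.* We have $v_j=\beta\zeta_j^0-\sum_{u\le t}U^\top Q_uo_j^u$. By $(*)$, empirical and Gaussian $L^2$ norms in the $\zeta$ variables are comparable, simultaneously for all polynomials of degree at most $p$. In each class, the corresponding Gaussian $v$ has covariance comparable to $\Gamma_t$. Now (5) gives $B_t\gtrsim\mathbf B(\Gamma_t)$.

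*Induction step.* Condition on the past and on $Q=Q_{t+1}$. Up to a common scale, column $j$ of the new projected gradient is
$$\xi_j=-n^{-1/2}\sum_i\mathbf 1_{\{y_i=a(j)\}}Q^\top\nabla\psi_{w_j}(x_i).$$
Its mean has norm at most $\sqrt n\,\beta^{p-1}|\nabla H_{a(j)}(v_j)|$, and $\sqrt n\,\beta^{p-1}\to0$ because $p\ge k+2$. By Rosenthal's inequality, each of its moments is bounded by a polynomial in $|w_j|$ and $|v_j|$.

Use (7) and the same tensor inequality. All but an $o_P(1)$ fraction of pairs $(j,l)$ have $w_j,w_l$ asymptotically orthonormal and orthogonal to $U$ and $Q$, with $\mathbb E\xi_j$ and $\mathbb E\xi_l$ tending to zero. For such pairs, in $L^2$,
$$Q^\top\nabla\psi_{w_j}(x)=p\,(Q^\top x)\mathrm{He}_{p-1}(w_j\cdot x)+o(1).$$
Also, $(w_j\cdot x,w_l\cdot x)$ is asymptotically standard Gaussian and independent of $(y,Q^\top x)$. Put
$$\Sigma_a=p^2(p-1)!\,\mathbb E[\mathbf 1_{\{y=a\}}Q^\top xx^\top Q]\asymp I,\qquad\zeta_j^{t+1}=\Sigma_{a(j)}^{-1/2}\xi_j .$$
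By the central limit theorem and the moment bounds, the joint moments of $(\zeta_j^{t+1},\zeta_l^{t+1})$ converge to those of independent standard Gaussians.

Let $P_j$ be a monomial in the earlier $\zeta_j$ variables, and let $R$ be a monomial with Gaussian mean $\bar R$. Within a class, the conditional second moment of $\operatorname{avg}_jP_j(R(\zeta_j^{t+1})-\bar R)$ tends to zero. Typical pairs contribute $o_P(1)$ by the preceding paragraph. The other pairs contribute $o_P(1)$ by Cauchy–Schwarz and the moment bounds. This proves convergence of the joint empirical moments.

After rescaling, the columns $\tilde m_j$ of $M_{t+1}$ equal $\Sigma_{a(j)}^{1/2}\zeta_j^{t+1}$ plus a bounded linear function of the earlier variables. Therefore $\operatorname{avg}_j\tilde m_j\tilde m_j^\top\asymp I$. Since $o_j^{t+1}=(\operatorname{avg}_l\tilde m_l\tilde m_l^\top)^{-1/2}\tilde m_j$, the required map is block triangular, bounded and boundedly invertible. This proves $(*)$. Its case $t=T$ gives the last assertion. ∎

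**Lemma A.3 (Subspace selection).** *Put $\kappa=d^{-1-\delta/2}n$. For $t<T$,*
$$\Gamma_{t+1}\gtrsim\Gamma_t+\varphi(\kappa B_t).$$
*If $B_t\gtrsim I$, then $\|(I-Q_{t+1}Q_{t+1}^\top)U\|^2\lesssim d/n$.*

*Proof.* Consider one inner iteration, starting from $Q$. Write $X=U^\top Q$ and $\Pi=XX^\top$, and let $\Pi^+$ be the next value of $\Pi$. By Lemma A.2, $|C|\lesssim1$ and $B\succ0$.

*First multiplication.* Put $Y=CA'^\top Q$ and $D=\sqrt n\,B^{-1/2}\Lambda Y$. The mean of $D$ is $\bar D=\sqrt n\,B^{1/2}X$. By (6), Lemma A.1 applies with
$$\Sigma=B^{-1/2}\Lambda C^2\Lambda^\top B^{-1/2}\preceq\|C\|I .$$
Thus $DD^\top\gtrsim nB^{1/2}\Pi B^{1/2}$ and $|D-\bar D|\lesssim1$.

Equation (6) also gives $|Y-C\Lambda^\top X|^2\lesssim|C|^2/n$. Consequently,
$$Y^\top Y\lesssim X^\top BX+I/n\lesssim(D^\top D+I)/n .$$
Let $\tilde Y$ be an orthonormal basis of the range of $Y$. It has between $s$ and $r$ columns, because $D$ has rank $s$. The last display implies $\tilde Y\tilde Y^\top\gtrsim nY(D^\top D+I)^{-1}Y^\top$. Therefore
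$$\Lambda\tilde Y\tilde Y^\top\Lambda^\top\gtrsim B^{1/2}\varphi(DD^\top)B^{1/2}.$$

*Second multiplication.* The new span contains the range of $A''\tilde Y$. Put $Z=U^\top A''\tilde Y$. Lemma A.1, with $\Sigma=I/n$, gives $ZZ^\top\gtrsim\Lambda\tilde Y\tilde Y^\top\Lambda^\top$.

The part of $A''\tilde Y$ orthogonal to $U$ has mean zero. By (6), its squared norm is at most some positive $\epsilon\lesssim d/n$. Hence
$$\Pi^+\succeq Z(Z^\top Z+\epsilon I)^{-1}Z^\top=\varphi(ZZ^\top/\epsilon),$$
where
$$ZZ^\top/\epsilon\gtrsim\frac ndB^{1/2}\varphi\big(nB^{1/2}\Pi B^{1/2}\big)B^{1/2}.\tag{8}$$

*Iteration.* A random starting frame has $\Pi\gtrsim I/d$. After $i$ iterations, (8) gives $\Pi\gtrsim f_i(B)$, where $f_0=1/d$ and
$$\frac1{f_{i+1}(\lambda)}=1+\frac d{n\lambda}+\frac d{n^2\lambda^2}\cdot\frac1{f_i(\lambda)} .$$
If $\kappa\lambda\ge\beta^2$, then $d/(n^2\lambda^2)\le d^{-\delta}$. Since $J\delta\ge1$, we get $f_J(\lambda)\ge\varphi(\kappa\lambda)/3$ for large $d$. Otherwise, $\varphi(\kappa\lambda)\le\beta^2$. Thus $\Pi+\beta^2I\gtrsim\varphi(\kappa B)$, which is the first claim.

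If $B\gtrsim I$, then $\Pi\gtrsim I$ after one iteration. At every later iteration, (8) gives $ZZ^\top/\epsilon\gtrsim(n/d)I$, so $I-\Pi^+\lesssim(d/n)I$. ∎

**Completion of the proof.** Lemmas A.2 and A.3 give
$$\Gamma_{t+1}\gtrsim\Gamma_t+\varphi(\kappa\mathbf B(\Gamma_t)),\qquad\kappa\ge\beta^{-2(k-2)}d^{\delta/2}.\tag{9}$$
Let $P_S$ denote orthogonal projection onto $S$. Suppose that $\Gamma_t\gtrsim P_S$ for a proper subspace $S$ independent of $d$. We show that a strictly larger such subspace has this property within $J$ steps.

Let $j\le k$ be the least positive $S^\perp$-degree in $H$, and let $H^{(j)}$ be the corresponding part.

*Case $j=1$.* The range of the fixed matrix $\mathbf B(P_S)$ is not contained in $S$. By (5) and (9), one step adds this range to $S$.

*Case $j\ge2$.* Let $R\ne0$ be the orthogonal complement, within $S^\perp$, of $\{e\in S^\perp:\partial_eH^{(j)}=0\}$. Then $H^{(j)}$ depends only on the coordinates in $S\oplus R$. Suppose that
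$$\Gamma_t\gtrsim P_S+\rho^2P_R,\qquad\beta\le\rho\le1,$$
as holds initially with $\rho=\beta$.

For any $e\in\mathbb R^s$, the part of $(\partial_eH)(z_S+\rho z_R)$ of degree $j-1$ in $z_R$ is
$$\rho^{j-1}\big(\partial_{P_Re}H^{(j)}\big)(z_S+z_R),$$
because $H^{(j-1)}=0$. This polynomial is nonzero whenever $P_Re\ne0$. Equivalence of norms gives
$$\mathbf B(P_S+\rho^2P_R)\gtrsim\rho^{2(j-1)}P_R\succeq\rho^2\beta^{2(k-2)}P_R .$$
By (9), each step replaces $\rho^2$ by $\min(1,d^{\delta/2}\rho^2)$. After $J$ steps, $\Gamma_{t+J}\gtrsim P_{S\oplus R}$.

Starting from $S=0$, we obtain $\Gamma_{sJ}\gtrsim I$, and hence $B_{T-1}\gtrsim I$. Lemma A.3 gives the subspace error. The alignment follows because $W_TW_T^\top$ is a multiple of $Q_TQ_T^\top$.

The final neurons are proportional to
$$\sum_{K\le p}\binom pK\big\langle\mathrm{He}_K(Q_T^\top x),(-o_j^T)^{\otimes K}\big\rangle .$$
By the last assertion of Lemma A.2, they span exactly the polynomials of degree at most $p$ in $Q_T^\top x$. This space has fixed dimension and the labels are bounded, so least squares on a fresh batch has excess risk $o_P(1)$. The space contains each coordinate of $g_{\le p}(U^\top Q_TQ_T^\top x)$, whose $L^2$ distance from $g_{\le p}(U^\top x)$ tends to zero in probability. The risk bound follows. ∎
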